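# On the Critical Step Size of Federated Softmax Policy Gradient in Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single MDP, exact softmax policy gradient improves the value for every step size. For its federated version (FedPG), the guarantees of Labbi et al. (2026) need a step of order $(1-\gamma)^3$, however similar the agents are. We determine how far this restriction can be relaxed. Let $\varepsilon_{\mathsf P}$ and $\varepsilon_{\mathsf r}$ be the kernel and reward heterogeneity. The largest step for which a gradient step never decreases the average value is

$$\eta^\star\asymp\frac{1-\gamma}{\kappa(\kappa+\varepsilon_{\mathsf r})\,\min\{|\mathcal S|,(1-\gamma)^{-1/2}\}},\qquad \kappa=\min\Big\{1,\frac{\varepsilon_{\mathsf P}}{1-\gamma}\Big\}.$$

This holds up to universal constants when $|\mathcal S|\le(1-\gamma)^{-1/2}$, and up to one logarithm otherwise. Above the threshold, we construct two agents for which FedPG does worse than the uniform policy infinitely often, from almost every initialization. Below it, we prove an ascent lemma for steps of any length. Under the Łojasiewicz assumption of Labbi et al., this lemma lowers the communication complexity from $O(1/\epsilon)$ to $O(1/\sqrt\epsilon)$.

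## 1 INTRODUCTION

In federated reinforcement learning (FRL), several agents train one policy while each samples only its own environment. Communication is expensive, so the policy should move as far as possible in each round. Labbi et al. (2026) proved global convergence rates for FedPG with heterogeneous agents. With step size $\eta$ and $H$ local steps, their number of rounds is proportional to $1/(\eta H)$, and they require $\eta H\lesssim(1-\gamma)^3$. This one condition therefore sets their communication complexity, which is the same for $H=1$ as for larger $H$.

For identical agents with exact gradients the condition is unnecessary, since every step size then increases the value (Liu et al., 2024). For heterogeneous agents some condition should remain. The best common policy may be stochastic, and a long step can overshoot it.

In this paper, we find the threshold that connects these two situations for $H=1$. It scales as the inverse *square* of the heterogeneity, and reward heterogeneity matters only through its product with kernel heterogeneity. It does not depend on the number of agents or actions.

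**Table 1.** Step sizes for which an exact gradient step cannot decrease the average value. Constants and logarithms are omitted, and $|\mathcal S|\ge(1-\gamma)^{-1/2}$.

| Analysis | Heterogeneous dynamics | Step size | Shown necessary |
|---|---|---|---|
| Labbi et al. (2026) | yes | $(1-\gamma)^3$ | no |
| Smoothness bound of Yuan et al. (2022) | yes, by averaging | $(1-\gamma)^2$ | no |
| Liu et al. (2024) | no | any | not applicable |
| This work | yes | $(1-\gamma)^{3/2}/(\kappa(\kappa+\varepsilon_{\mathsf r}))$ | yes |

We make three contributions.

- We prove an ascent lemma up to the threshold, allowing for gradient errors (Theorem 4.3). At these step sizes the occupancy measure can change by a huge factor in one round, so a Taylor expansion does not apply. We use a maximum principle for occupancy ratios instead.
- We deduce better communication and sample complexities for FedPG, without changing the algorithm (Corollary 5.1).
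- We give a matching two-agent example for every level of heterogeneity (Theorem 6.1).

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 contain the positive results, and Section 6 the example. Complete proofs are in the appendices.

## 2 RELATED WORK

**Policy Gradient Methods.** The smoothness constant $8/(1-\gamma)^3$ comes from Agarwal et al. (2021) and Mei et al. (2020). Yuan et al. (2022) lowered it to $2/(1-\gamma)^2$ using the martingale structure of the score, which we also use. Mei et al. (2021) exploited non-uniform smoothness through normalized steps. Our closest antecedent is Liu et al. (2024), who treat every constant step size by showing that the policy improves in each state. That property fails for individual agents in FRL.

**Federated RL.** Zeng et al. (2021) and Labbi et al. (2026) gave small examples whose optimal common policy is stochastic. Ours stretches the same conflict along a corridor and needs only slightly different kernels. The averaged MDP appears in Jin et al. (2022). Zhu et al. (2024) showed that it represents the federated objective exactly when only the rewards differ. For general parameterizations, Wang et al. (2024) reach $\|\nabla J\|^2\le\epsilon$ in $O(1/\epsilon)$ rounds using momentum.

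**Tools.** We write a value as an average over deterministic policies. This is a form of the Markov chain tree theorem (Anantharam and Tsoucas, 1989), and Müller and Montúfar (2022) give related determinantal formulas. The principle that gradient methods avoid unstable points from almost every initialization is due to Lee et al. (2019), and to Ahn et al. (2022) for large steps. We prove a quantitative version for our example.

## 3 PRELIMINARIES

**Problem Setting.** Agent $c\in[M]$ has a finite MDP $(\mathcal S,\mathcal A,\gamma,\mathsf P_c,\mathsf r_c,\rho)$ with rewards in $[0,1]$. As in Labbi et al. (2026), we assume $\rho_{\min}=\min_s\rho(s)>0$ and, for all $c,c',s,a$,

$$\|\mathsf P_c(\cdot|s,a)-\mathsf P_{c'}(\cdot|s,a)\|_1\le\varepsilon_{\mathsf P},\qquad \|\mathsf r_c-\mathsf r_{c'}\|_\infty\le\varepsilon_{\mathsf r}\le1 .$$

The policy is $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, and $J_c(\theta)$ is its discounted value for agent $c$. We set $J=\frac1M\sum_cJ_c$, $J_c^\star=\sup J_c$ and $J^\star=\frac1M\sum_cJ_c^\star$. Throughout,

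$$\Gamma=\frac1{1-\gamma},\qquad \kappa=\min\{1,\Gamma\varepsilon_{\mathsf P}\},\qquad \omega=\kappa(\kappa+\varepsilon_{\mathsf r}),$$

$$n=\min\{|\mathcal S|,\sqrt\Gamma\},\qquad m=\min\{|\mathcal S|,\sqrt\Gamma\log(e\Gamma/\rho_{\min})\},\qquad \ell=3\sqrt m .$$

Note that $1\le n\le m$. The norm $\|\cdot\|$ is Euclidean or spectral. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants.

**The Algorithm.** With one local step and no regularization, FedPG is

$$\theta^{r+1}=\theta^r+\eta\,(\nabla J(\theta^r)+\xi^r).\tag{1}$$

Here $\xi^r$ is the error of the averaged REINFORCE estimator, for which each agent samples $B$ trajectories of length $T$. *Exact* FedPG has $\xi^r=0$.

**Single-Agent Regularity.** For an initial law $\nu$, let
$$d^\nu_\theta(s,a)=(1-\gamma)\sum_t\gamma^t\,\mathbb P(S_t=s,A_t=a),$$
and let $d^\nu_\theta(s)$ be its state marginal. We write $d^s_\theta$ when $\nu$ is the point mass at $s$, and $d_\theta$ when $\nu=\rho$.

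**Lemma 3.1.** *For any transition kernel and any $\theta$:*

1. *If $\|f\|_\infty\le1$ and $\phi(\theta)=\langle d^\nu_\theta,f\rangle$, then $\|\nabla\phi\|\le2\sqrt n$ and $\|\nabla^2\phi\|\le4n$.*
2. *For every $(s,a)$, we have $\|\nabla\log d_\theta(s,a)\|\le\ell$.*

**Federated Regularity.** Let $\bar J$ be the value in the MDP with kernel $\bar{\mathsf P}=\frac1M\sum_c\mathsf P_c$ and reward $\bar{\mathsf r}=\frac1M\sum_c\mathsf r_c$. Each $J_c$ differs from $\bar J$ at first order in the heterogeneity, but these terms cancel in the average.

**Lemma 3.2.** *The remainder $W=J-\bar J$ satisfies*
$$|W|\le\omega\Gamma,\qquad\|\nabla W\|\le2\omega\Gamma\ell,\qquad\|\nabla^2W\|\le4\omega\Gamma\ell^2 .$$
*Moreover, $\|\nabla J_c-\nabla J\|\le\zeta:=4\Gamma\sqrt n\,(\kappa+\varepsilon_{\mathsf r})$ for every $c$.*

Both lemmas are proved in Appendix A.

## 4 ASCENT WITH LONG STEPS

**A Maximum Principle.** A long step can almost cut off the states where the policy was to improve. It can also send much more mass to states where heterogeneity has corrupted the gradient. The following observation controls both effects.

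**Lemma 4.1.** *In a single MDP, suppose that $\theta$ and $\theta'$ agree outside a nonempty set of states $\mathcal C$. Then $d_{\theta'}(s,a)/d_\theta(s,a)$ attains its maximum on $\mathcal C\times\mathcal A$.*

**Lemma 4.2.** *Consider a single MDP with value $\bar J$. Let $u$ satisfy $\sum_au(s,a)=0$ for all $s$. Set $y(s,a)=d_{\theta+u}(s,a)/d_\theta(s,a)$ and $Y=\max y\ge1$. There are weights $w(s,a)\in[\min y,Y]$ such that, with $\langle u,v\rangle_w=\sum_{s,a}w(s,a)u(s,a)v(s,a)$:*

1. *$\bar J(\theta+u)-\bar J(\theta)=\langle u,\nabla\bar J(\theta)\rangle_w$.*
2. *If $\|u\|\ge1/(8\ell)$, then $\langle u,u\rangle_w\ge Y/(576\,\ell^2)$.*

The lower bound in part 2 is proportional to the *largest* ratio $Y$. Any factor that amplifies a gradient error therefore also amplifies the guaranteed gain.

**Ascent Lemma.** Set $c_0=10^{-5}$. We have not optimized constants.

**Theorem 4.3.** *Let $\|\xi\|\le\beta$, and suppose that $\eta\,\omega\Gamma m\le c_0$ and $\eta\beta\sqrt m\le c_0$. Then, for every $\theta$,*
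$$J\big(\theta+\eta(\nabla J(\theta)+\xi)\big)-J(\theta)\ \ge\ \min\Big\{\frac\eta2\big(\|\nabla J(\theta)\|^2-\beta^2\big),\ \frac{c_0}{\eta m}\Big\}.$$

***Sketch of proof.*** View the step $u$ as a gradient step on $\bar J$ with error $\nabla W+\xi$. If $\|u\|\le1/(8\ell)$, the weights of Lemma 4.2 are close to one, which gives the first term. Otherwise $\bar J$ gains at least a constant times $1/(\eta\ell^2)$, which exceeds the whole range of $W$. $\square$

The full proofs are in Appendix B. When $\varepsilon_{\mathsf P}=0$ and $\beta=0$, the theorem allows every step size.

## 5 ANALYSIS OF FEDPG

Fix a failure probability $\alpha$. Appendix C shows that $\|\xi^r\|\le\beta$ in each of $R$ rounds, with probability at least $1-\alpha$, provided that

$$MB\gtrsim\Gamma^4\beta^{-2}\log(2R/\alpha),\qquad T\gtrsim\Gamma\log(e+\Gamma/\beta).\tag{2}$$

For global convergence, Labbi et al. (2026, Corollary 5.1) assume that the local Łojasiewicz coefficients are bounded below along the iterates. This gives

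$$\|\nabla J_c(\theta^r)\|^2\ge2\mu\,(J_c^\star-J_c(\theta^r))^2\quad\text{for all }c,r.\tag{3}$$

Their coefficient is at most $1/(2|\mathcal S|)$ by definition.

**Corollary 5.1 (Communication Complexity).** *Suppose that $\|\xi^r\|\le\beta$ in every round.*

1. *Let $\beta^2\le\epsilon/2$ and $\eta=c_0\min\{(\omega\Gamma m)^{-1},(m\epsilon)^{-1/2}\}$. Then $\|\nabla J(\theta^r)\|^2\le\epsilon$ for some*
$$r\lesssim\Gamma\sqrt{m/\epsilon}+\omega\Gamma^2m/\epsilon .$$
2. *Assume (3) with $\mu\le1/|\mathcal S|$. Let $3\zeta/\sqrt\mu\le\epsilon\le\Gamma$, $\beta^2\le\mu\epsilon^2/2$ and $\eta=c_0(m\Gamma\mu\epsilon)^{-1/2}$. Then $J^\star-J(\theta^R)\le2\epsilon$ whenever*
$$R\gtrsim\sqrt{m\Gamma/(\mu\epsilon)} .$$

Up to logarithms, part 2 compares with Labbi et al. (2026) as follows.

| | Labbi et al. (2026) | Corollary 5.1 |
|---|---|---|
| Rounds | $\Gamma^3/(\mu\epsilon)$ | $\Gamma^{3/4}/\sqrt{\mu\epsilon}$ |
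| Trajectories per agent, leading term | $\Gamma^7/(M\mu^2\epsilon^3)$ | $\Gamma^{19/4}/(M\mu^{3/2}\epsilon^{5/2})$ |
| Smallest admissible $\epsilon$ | $(\varepsilon_{\mathsf P}\Gamma^3+\varepsilon_{\mathsf r}\Gamma^2)/\sqrt\mu$ | $(\varepsilon_{\mathsf P}\Gamma^{9/4}+\varepsilon_{\mathsf r}\Gamma^{5/4})/\sqrt\mu$ |

In both columns $\mu$ is a property of the iterates, and a longer step may make it smaller. Part 1 needs no such assumption.

## 6 INSTABILITY ABOVE THE THRESHOLD

**Theorem 6.1.** *There are universal constants $c_1,C_1>0$ with the following property. Let $\gamma\in[1/2,1)$, $|\mathcal S|\ge6$, $\varepsilon_{\mathsf P}>0$ and $\varepsilon_{\mathsf r}\in[0,1]$. There is an FRL instance with two agents, two actions and $\rho_{\min}\ge c_1/|\mathcal S|$ such that, for every*
$$\eta\ge\frac{C_1}{\omega\Gamma n}$$
*and Lebesgue-almost every $\theta^0$, exact FedPG satisfies*
$$J(\theta^r)\le J(0)-c_1\omega\Gamma\quad\text{for infinitely many }r .$$

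Here $J(0)$ is the value of the uniform policy. When $\varepsilon_{\mathsf P}\ge1-\gamma$, the loss is a constant fraction of the largest possible value $\Gamma$.

***Sketch of proof.*** Two states that are slow to leave are joined by a corridor of length $k\asymp n$. The agents have slightly opposed interests at the left end, and one of them has a rare exit at the right end. Up to an affine map, $J$ is then the product of a left-to-right occupancy and a right-to-left occupancy. A good common policy must cross in both directions, so it must randomize throughout the corridor.

The balance between the two directions depends on the *sum* of $k$ log-odds. This gives curvature of order $\omega\Gamma k$ on a convex set containing all good policies. Almost no orbit can remain in that set. $\square$

The full proof is in Appendix D.

Fix parameters as in Theorem 6.1, and consider all instances with $\rho_{\min}\ge c_1/|\mathcal S|$ and any numbers of agents and actions. The *critical step size* $\eta^\star$ is the supremum of those $\bar\eta$ for which $J(\theta+\eta\nabla J(\theta))\ge J(\theta)$ on all these instances, for all $\theta$ and all $\eta\in(0,\bar\eta]$.

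**Corollary 6.2 (Critical Step Size).**
$$\max\Big\{\frac{c_0}{\omega\Gamma m},\ \frac1{2\Gamma n}\Big\}\ \le\ \eta^\star\ \le\ \frac{C_1}{\omega\Gamma n}.$$
*The two sides agree up to a universal constant if $|\mathcal S|\le\sqrt\Gamma$ or $\varepsilon_{\mathsf P}\ge1-\gamma$. They always agree up to a factor $O(\log(\Gamma|\mathcal S|))$.*

*Proof.* The lower bounds follow from Theorem 4.3 with $\beta=0$, and from the $4\Gamma n$-smoothness of $J$ given by Lemma 3.1. For the upper bound, apply Theorem 6.1 to a non-exceptional $\theta^0$ so close to $0$ that $J(\theta^0)>J(0)-c_1\omega\Gamma$. Some step must then decrease $J$. $\square$

## 7 CONCLUSION

The step size $(1-\gamma)^3$ in the analysis of FedPG can be raised to $(1-\gamma)/(\omega n)$, up to a logarithm, and no further. The freedom to take any step in single-agent RL is thus lost gradually, at a rate quadratic in the heterogeneity.

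We do not know whether the logarithm is needed when $|\mathcal S|\gg\sqrt\Gamma$ and $\omega\ll1$. Our results concern one gradient step per round without entropy regularization, and the threshold for several local steps remains open. Theorem 6.1 limits constant step sizes. It does not bound the number of rounds needed by other algorithms.

# Supplementary Materials

## A Regularity of the objectives

### A.1 Proof of Lemma 3.1

We represent $\phi$ in two ways and interpolate between the resulting bounds.

**Averaging over deterministic policies.** For $\sigma:\mathcal S\to\mathcal A$, let $D(\sigma)=\det(I-\gamma\mathsf P_\sigma)$. This is positive, because $\det(I-t\mathsf P_\sigma)$ equals $1$ at $t=0$ and does not vanish on $[0,\gamma]$. Let $\phi_\sigma\in[-1,1]$ be the value of $\langle d^\nu,f\rangle$ under $\sigma$.

Solve $(I-\gamma\mathsf P_\pi)V=f_\pi$ by Cramer's rule. In both determinants, row $s$ is the $\pi(\cdot|s)$-average of the rows of the individual actions. Multilinearity in the rows gives

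$$\phi(\theta)=\sum_\sigma q_\theta(\sigma)\,\phi_\sigma,\qquad q_\theta(\sigma)\propto D(\sigma)\exp\Big(\sum_s\theta(s,\sigma(s))\Big).\tag{4}$$

This is an exponential family with statistic $X(s,a)=\mathbb 1\{\sigma(s)=a\}$. With $\tilde X=X-\mathbb EX$,

$$\nabla\phi=\mathbb E[\phi_\sigma\tilde X],\qquad\nabla^2\phi=\mathbb E[(\phi_\sigma-\phi)\tilde X\tilde X^\top].\tag{5}$$

Since $\|\tilde X\|_\infty\le1$ and $\|\tilde X\|^2\le2|\mathcal S|$, we obtain
$$\|\nabla\phi\|_\infty\le1,\quad\|\nabla^2\phi\|_{1\to\infty}\le2,\quad\|\nabla\phi\|^2\le2|\mathcal S|,\quad\|\nabla^2\phi\|\le4|\mathcal S| .$$

**Averaging over trajectories.** Let $\tau$ be independent of the trajectory, with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$. Then $\phi=\mathbb Ef(S_\tau,A_\tau)$ and $\mathbb E[\tau+1]=\Gamma$. The score in direction $u$ is
$$N_u=\sum_{t\le\tau}\Big(u(S_t,A_t)-\sum_a\pi_\theta(a|S_t)u(S_t,a)\Big).$$
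Its summands are martingale differences, so $\mathbb E|N_u|^2\le\Gamma\|u\|_\infty^2$. Termwise differentiation, justified by the geometric tail of $\tau$, gives $\langle\nabla\phi,u\rangle=\mathbb E[f(S_\tau,A_\tau)N_u]$ and
$$u^\top\nabla^2\phi\,v=\mathbb E\Big[f(S_\tau,A_\tau)\Big(N_uN_v-\sum_{t\le\tau}\operatorname{Cov}_{\pi_\theta(\cdot|S_t)}\big(u(S_t,\cdot),v(S_t,\cdot)\big)\Big)\Big].$$
By Cauchy–Schwarz, $\|\nabla\phi\|_1\le\sqrt\Gamma$ and $\|\nabla^2\phi\|_{\infty\to1}\le2\Gamma$. The bounds on $\|\nabla^2\phi\|_{1\to\infty}$ and $\|\nabla^2\phi\|_{\infty\to1}$ also hold for complex vectors, with the same proofs.

**Part 1.** We have $\|\nabla\phi\|^2\le\|\nabla\phi\|_1\|\nabla\phi\|_\infty\le\sqrt\Gamma$. For a matrix $Q$ acting on complex vectors, the Riesz–Thorin theorem gives $\|Q\|^2\le\|Q\|_{1\to\infty}\|Q\|_{\infty\to1}$. Hence $\|\nabla^2\phi\|\le2\sqrt\Gamma$. Together with the bounds in terms of $|\mathcal S|$, this proves part 1.

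**Part 2.** Take $\phi=d_\theta(s)\ge\rho_{\min}/\Gamma$. Now $\phi_\sigma\ge0$, so by (5) the vector $g=\nabla\log d_\theta(s)$ is a convex combination of values of $\tilde X$. Thus $\|g\|_\infty\le1$ and $\|g\|^2\le2|\mathcal S|$.

We also have $\langle g,u\rangle=\mathbb E[N_u\mid S_\tau=s]$. For real $u$ with $\|u\|_\infty\le1$, Hoeffding's lemma gives
$$\mathbb E\,e^{N_u/\sqrt\Gamma}\le\mathbb E\,e^{(\tau+1)/(2\Gamma)}=\frac{1-\gamma}{e^{-1/(2\Gamma)}-\gamma}\le2 .$$
By Jensen's inequality, $\langle g,u\rangle\le\sqrt\Gamma\log(2/d_\theta(s))$. Hence $\|g\|_1\le\sqrt\Gamma\log(2\Gamma/\rho_{\min})$, and so $\|g\|^2\le2m$. Finally, $\|\nabla\log\pi_\theta(a|s)\|\le\sqrt2$ and $\sqrt{2m}+\sqrt2\le\ell$. $\square$

### A.2 Proof of Lemma 3.2

Let $\Pi$ be the $|\mathcal S|\times|\mathcal S||\mathcal A|$ matrix of the policy, and set $K_c=(1-\gamma)(I-\gamma\Pi\mathsf P_c)^{-1}\Pi$. Row $s$ of $K_c$ is the occupancy of agent $c$ started at $s$, so $J_c=\Gamma\rho K_c\mathsf r_c$. Define $\bar K$ from $\bar{\mathsf P}$ in the same way.

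Fix a unit direction and $j\in\{0,1,2\}$. By Lemma 3.1, the $j$-th directional derivative of each of these matrices has $\infty\to\infty$ norm at most $(2\sqrt n)^j$.

If $\Gamma\varepsilon_{\mathsf P}>1$, then $\kappa=1$ and $\omega\ge1$. All the claims then follow from $J,\bar J\in[0,\Gamma]$ and the triangle inequality.

Suppose now that $\Gamma\varepsilon_{\mathsf P}=\kappa$. The matrices $\Delta_c=\gamma\Gamma(\mathsf P_c-\bar{\mathsf P})$ sum to zero and have $\infty\to\infty$ norm at most $\kappa$. The resolvent identity reads $K_c=\bar K+\bar K\Delta_cK_c$. Applying it twice gives
$$K_c\mathsf r_c=\bar K\mathsf r_c+\bar K\Delta_c\bar K\bar{\mathsf r}+\bar K\Delta_cK_c(\mathsf r_c-\bar{\mathsf r})+\bar K\Delta_c\bar K\Delta_cK_c\bar{\mathsf r}.$$
The first term averages to $\bar K\bar{\mathsf r}$ and the second to zero. Therefore
$$W=\frac\Gamma M\sum_c\rho\Big[\bar K\Delta_cK_c(\mathsf r_c-\bar{\mathsf r})+\bar K\Delta_c\bar K\Delta_cK_c\bar{\mathsf r}\Big].$$
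Each product has at most three factors that depend on $\theta$. By the Leibniz rule, the $j$-th directional derivative of $W$ has absolute value at most
$$\Gamma(\kappa\varepsilon_{\mathsf r}+\kappa^2)(6\sqrt n)^j\le\omega\Gamma(2\ell)^j .$$

Similarly,
$$J_c-J_{c'}=\Gamma\rho\big[K_c(\mathsf r_c-\mathsf r_{c'})+\gamma\Gamma K_{c'}(\mathsf P_c-\mathsf P_{c'})K_c\mathsf r_{c'}\big].$$
Its gradient has norm at most $\Gamma(2\sqrt n\,\varepsilon_{\mathsf r}+4\sqrt n\,\kappa)\le\zeta$. Averaging over $c'$ gives the last claim. $\square$

## B Ascent lemma

### B.1 Proof of Lemma 4.1

Let $t$ be the maximal ratio. Both occupancies are probability vectors, so $t\ge1$. If $t=1$, they are equal and the maximum is attained everywhere.

Suppose that $t>1$. The flow equation and $\rho(s)>0$ give, for every $s$,
$$d_{\theta'}(s)=(1-\gamma)\rho(s)+\gamma\sum_{s',a'}\mathsf P(s|s',a')\,d_{\theta'}(s',a')<t\,d_\theta(s).$$
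For $s\notin\mathcal C$ the two policies agree, so $d_{\theta'}(s,a)/d_\theta(s,a)=d_{\theta'}(s)/d_\theta(s)<t$. $\square$

### B.2 Proof of Lemma 4.2

**The weights.** By the softmax form, $y(s,a)=z(s)e^{u(s,a)}$ for some $z(s)>0$. Each row of $u$ sums to zero, so $\min_ay(s,a)\le z(s)\le\max_ay(s,a)$. Define
$$w(s,a)=z(s)\int_0^1e^{tu(s,a)}\,dt .$$
This lies between $z(s)$ and $y(s,a)$, and hence in $[\min y,Y]$. It satisfies $w(s,a)u(s,a)=y(s,a)-z(s)$.

**Part 1.** Let $A_\theta$ be the advantage function. The softmax gradient is $\bar g(s,a)=\Gamma d_\theta(s,a)A_\theta(s,a)$ (Agarwal et al., 2021), and its rows sum to zero. The performance difference lemma (Kakade and Langford, 2002) is the first equality in
$$\bar J(\theta+u)-\bar J(\theta)=\Gamma\sum_{s,a}d_{\theta+u}(s,a)A_\theta(s,a)=\sum_{s,a}y\,\bar g=\sum_{s,a}(y-z)\,\bar g=\langle u,\bar g\rangle_w .$$

**Part 2.** Let $\mathcal S_+=\{s:\max_ay(s,a)\ge Y/2\}$. Let $v$ equal $u$ on $\mathcal S_+$ and zero elsewhere. We claim that $\|v\|\ge1/(8\ell)$.

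If $\mathcal S_+=\mathcal S$, this is the hypothesis. Otherwise, suppose the claim fails. Lemma 3.1 then gives $e^{-1/8}\le d_{\theta+v}/d_\theta\le e^{1/8}$. The parameters $\theta+u$ and $\theta+v$ agree on $\mathcal S_+$, so Lemma 4.1 yields
$$Y\le e^{1/8}\max_{s,a}\frac{d_{\theta+u}}{d_{\theta+v}}=e^{1/8}\max_{s\notin\mathcal S_+,\,a}\frac{d_{\theta+u}}{d_{\theta+v}}\le e^{1/4}\,\frac Y2<Y .$$
This contradiction proves the claim.

Now fix $s\in\mathcal S_+$ and let $u^+=\max_au(s,a)$, so that $z(s)\ge\frac Y2e^{-u^+}$. The contribution of $s$ to $\langle u,u\rangle_w$ is
$$z(s)\sum_au(s,a)\big(e^{u(s,a)}-1\big),$$
which is a sum of nonnegative terms.

- If $u^+\ge1$, the maximizing action alone contributes at least $\frac Y2(1-e^{-1})$.
- If $u^+<1$, use the inequality $x(e^x-1)\ge(1-e^{-1})\min\{x^2,1\}$, valid for all real $x$. The contribution is at least $\frac Y{2e}(1-e^{-1})\min\{\|u(s,\cdot)\|^2,1\}$.

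In both cases the contribution is at least $\frac Y9\min\{\|u(s,\cdot)\|^2,1\}$. Summing over $\mathcal S_+$ gives
$$\langle u,u\rangle_w\ge\frac Y9\min\{\|v\|^2,1\}\ge\frac Y{576\,\ell^2}.\qquad\square$$

### B.3 Proof of Theorem 4.3

Centering the rows of $\xi$ does not change the new policy and does not increase $\|\xi\|$. We may therefore assume that $u=\eta(\nabla J(\theta)+\xi)$ has zero row sums.

Put $\psi=\nabla W(\theta)+\xi$, so that $\nabla\bar J(\theta)=u/\eta-\psi$. The hypotheses and Lemma 3.2 give
$$\eta\,\omega\Gamma\ell^2\le9c_0,\qquad\eta\ell\|\psi\|\le21c_0 .\tag{6}$$
We apply Lemma 4.2 to the averaged MDP.

**Short steps: $\ell\|u\|\le1/8$.** Lemma 3.1 gives $|\log y|\le\ell\|u\|$, and so $|w-1|\le2\ell\|u\|$. Hence
$$\bar J(\theta+u)-\bar J(\theta)\ge\langle u,\nabla\bar J\rangle-2\ell\|u\|^2\big(\|u\|/\eta+\|\psi\|\big).$$
Taylor's formula gives $W(\theta+u)-W(\theta)\ge\langle u,\nabla W\rangle-2\omega\Gamma\ell^2\|u\|^2$. Adding the two bounds and using (6),
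$$J(\theta+u)-J(\theta)\ge\langle u,\nabla J\rangle-\Big(\frac14+60c_0\Big)\frac{\|u\|^2}\eta\ge\langle u,\nabla J\rangle-\frac{\|u\|^2}{2\eta}=\frac\eta2\big(\|\nabla J\|^2-\|\xi\|^2\big).$$

**Long steps: $\ell\|u\|>1/8$.** By Young's inequality and $w\le Y$,
$$\bar J(\theta+u)-\bar J(\theta)=\frac{\langle u,u\rangle_w}\eta-\langle u,\psi\rangle_w\ge\frac{\langle u,u\rangle_w}{2\eta}-\frac{\eta Y}2\|\psi\|^2 .$$
By Lemma 4.2, (6) and $Y\ge1$, the right side is at least
$$\frac Y{2\eta\ell^2}\Big(\frac1{576}-(21c_0)^2\Big)\ge\frac1{1200\,\eta\ell^2}.$$
Meanwhile $W$ decreases by at most $2\omega\Gamma\le18c_0/(\eta\ell^2)$. The net gain is at least $(1/1200-18c_0)/(9\eta m)\ge c_0/(\eta m)$. $\square$

## C Analysis of FedPG

**Gradient errors.** The estimator from one trajectory is
$$\sum_{t<T}\gamma^t\,\mathsf r_c(S_t,A_t)\sum_{i\le t}\nabla\log\pi_\theta(A_i|S_i).$$
Its norm is at most $\sqrt2\,\Gamma^2$. Its bias is at most $\sqrt2\sum_{t\ge T}(t+1)\gamma^t=\sqrt2\,\gamma^T\Gamma(T+\Gamma)$, which is below $\beta/2$ under (2).

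The mean of $N$ independent centered vectors of norm at most $L$ has norm above $t$ with probability at most $2e^{-Nt^2/(2L^2)}$ (Pinelis, 1994). Apply this conditionally on $\theta^r$, with $N=MB$, $L=2\sqrt2\,\Gamma^2$ and $t=\beta/2$. A union bound over the rounds shows that (2) suffices.

**Proof of Corollary 5.1, part 1.** The hypotheses of Theorem 4.3 hold. While $\|\nabla J\|^2>\epsilon$, each round gains at least $\min\{\eta\epsilon/4,\,c_0/(\eta m)\}=\eta\epsilon/4$. Since $J\in[0,\Gamma]$, this lasts at most $4\Gamma/(\eta\epsilon)$ rounds.

**Proof of part 2.** We have $\omega\le(\kappa+\varepsilon_{\mathsf r})^2\le\mu\epsilon^2/\Gamma^2$ and $m\mu\le1$. Therefore
$$\eta\,\omega\Gamma m\le c_0\sqrt{m\mu}\,(\epsilon/\Gamma)^{3/2}\le c_0,\qquad\eta\beta\sqrt m\le c_0\sqrt{\epsilon/\Gamma}\le c_0,$$
and Theorem 4.3 applies.

Let $\mathcal E_r=J^\star-J(\theta^r)$. As in Labbi et al. (2026), taking square roots in (3) and averaging gives $\|\nabla J(\theta^r)\|\ge\sqrt{2\mu}\,\mathcal E_r-\zeta$. When $\mathcal E_r\ge\epsilon$, this is at least $\sqrt\mu\,\mathcal E_r$, and so
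$$\mathcal E_{r+1}\le\mathcal E_r-\min\{\eta\mu\,\mathcal E_r^2/4,\ c_0/(\eta m)\}.$$

Consider the rounds before $\mathcal E_r$ first falls below $\epsilon$. The second term is the minimum in at most $\Gamma\eta m/c_0$ of them. Each of the others raises $1/\mathcal E_r$ by at least $\eta\mu/4$, so there are at most $1+4/(\eta\mu\epsilon)$ of those. Both counts are $O(\sqrt{m\Gamma/(\mu\epsilon)})$.

Afterwards, a round can raise $\mathcal E_r$ only if $\mathcal E_r<\epsilon$, and then by at most $\eta\beta^2/2\le\epsilon$. So $\mathcal E_r\le2\epsilon$ from then on. $\square$

## D The unstable instance

We prove Theorem 6.1. Let $\delta\in(0,1/4)$ be a small universal constant, fixed in Step 4. Until then, $O(\cdot)$ hides constants that do not depend on $\delta$. Set
$$k=\max\big\{1,\min\{|\mathcal S|-5,\lfloor\delta\sqrt\Gamma\rfloor\}\big\},\qquad p=\frac\delta k,\qquad h=\frac{\delta\kappa}\Gamma .$$
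Then $\delta n/2\le k\le\Gamma$.

**Construction.** The states $0,1,\dots,k+1$ form a path. All other states are absorbing, and three of them are named $\top$, $\bot$ and $\circ$. The action matters only in the corridor $1,\dots,k$.

- In the corridor, action $1$ moves right and action $0$ moves left.
- From state $0$, both agents move to $1$ with probability $p$. With probability $h$, agent 1 exits to $\top$ and agent 2 exits to $\bot$. Otherwise they stay.
- From state $k+1$, both agents move to $k$ with probability $p$. Agent 2 exits to $\circ$ with probability $h$. Otherwise they stay.
- The reward is $1$ at $\top$ and $0$ at $\bot$. At state $0$ it is $(1+\varepsilon_{\mathsf r})/2$ for agent 1 and $(1-\varepsilon_{\mathsf r})/2$ for agent 2. Everywhere else it is $1/2$.
- The initial state is $0$ with probability $1-\delta^2/64$, and uniform on $\mathcal S$ otherwise.

The kernel heterogeneity is $2h\le\varepsilon_{\mathsf P}$, and the reward heterogeneity is $\varepsilon_{\mathsf r}$. The objective depends only on the log-odds $x_i=\theta(i,1)-\theta(i,0)$, for $i\in[k]$. We use the index $c=0$ for an auxiliary environment with both exits removed.

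**Step 1: the objective is a product.** Let $Q_c$ be the transition matrix of environment $c$ restricted to the path, and let $G_c=(I-\gamma Q_c)^{-1}$. Subtract $1/2$ from all rewards, and put $b=(\varepsilon_{\mathsf r}+\gamma\delta\kappa)/2$. On the path, the values of the two agents become $b\,G_1(\cdot,0)$ and $-b\,G_2(\cdot,0)$.

The matrix $Q_1-Q_2$ has a single nonzero entry, equal to $h$, at $(k+1,k+1)$. The resolvent identity gives $G_1-G_2=\gamma h\,G_1(\cdot,k+1)\,G_2(k+1,\cdot)$. The initial masses at $\top$ and $\bot$ cancel, so
$$J=\frac\Gamma2+\frac{b\gamma\delta\kappa\Gamma}2\,\varphi(x)\chi(x).\tag{7}$$
Here $\varphi$ is agent 1's occupancy of state $k+1$ started from $\rho$, and $\chi$ is agent 2's occupancy of state $0$ started from $k+1$.

**Step 2: deterministic policies.** Identify these with $\sigma\in\{0,1\}^k$. Only the all-right policy $\mathbf 1$ leads from $0$ to $k+1$, and only the all-left policy $\mathbf 0$ leads back. Hence $\chi_\sigma=0$ for $\sigma\ne\mathbf 0$, and $\varphi_\sigma\le\delta^2/64$ for $\sigma\ne\mathbf 1$.

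Split the trajectory under $\mathbf 0$ into entering the corridor, crossing it, and the time after arrival. This gives
$$\chi_{\mathbf 0}=\frac{\gamma p}{1-\gamma+\gamma p+\gamma h}\cdot\gamma^k\cdot\frac1{1+\gamma p+\gamma h\Gamma}\ge\frac\delta4\cdot\frac14\cdot\frac12 .$$
We used $1-\gamma\le p/\delta$, $h\le p$ and $\gamma^k\ge\gamma^\Gamma\ge1/4$. The mirror computation, with no exit at the far end, gives $\varphi_{\mathbf 1}\ge\rho(0)\,\delta/32\ge\delta/64$.

Define $F=4\varphi\chi/(\varphi_{\mathbf 1}\chi_{\mathbf 0})$. By (7),
$$J=\frac\Gamma2+\Lambda F,\qquad \Lambda=\tfrac18\,b\gamma\delta\kappa\Gamma\,\varphi_{\mathbf 1}\chi_{\mathbf 0}\ \gtrsim\ \delta^4\,\omega\Gamma .\tag{8}$$

Let $q_c(\sigma)\propto\det(I-\gamma Q_{c,\sigma})\,e^{\langle x,\sigma\rangle}$ be the law (4) for environment $c$. Draw $\sigma\sim q_1$ and $\sigma'\sim q_2$ independently. Then $F=\mathbb E\,\Phi$, where
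$$\Phi=4\,\frac{\varphi_\sigma}{\varphi_{\mathbf 1}}\,\mathbb 1\{\sigma'=\mathbf 0\},\qquad\big|\Phi-4\cdot\mathbb 1\{\sigma=\mathbf 1,\sigma'=\mathbf 0\}\big|\le4\delta .\tag{9}$$

Adding an exit at a state $i$ is a rank-one change. It multiplies the determinant by $1+\gamma hG(i,i)$, where $G$ is the resolvent before the change. This factor lies in $[1,1+\delta]$. So $q_1/q_0$ and $q_2/q_0$ are $1+O(\delta)$, and uniformly in $x$,
$$F(x)=4\,q_0(\mathbf 0)\,q_0(\mathbf 1)+O(\delta).\tag{10}$$
By reflection symmetry of the path, $q_0(\mathbf 1)/q_0(\mathbf 0)=e^{\langle\mathbf 1,x\rangle}$.

**Step 3: the uniform policy is nearly optimal.** We show that $q_0(\mathbf 0)=q_0(\mathbf 1)\ge1/2-3\delta$ at $x=0$. If $k=1$, both equal $1/2$. Suppose that $k\ge2$, so that $k\le\delta\sqrt\Gamma$.

The walk without exits is reversible, with weight $1$ at each corridor state and weight $1/(2p)$ at each end. Each of its $k+1$ edges has conductance $1/2$. The commute time between the ends equals the total weight times the effective resistance (Levin and Peres, 2017, Chapter 10). By symmetry, the time $\tau_+$ to go from $0$ to $k+1$ has mean
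$$(k+1)(k+1/p)\le4k^2/\delta\le4\delta\Gamma .$$
Thus $\mathbb E\gamma^{\tau_+}\ge1-\mathbb E\tau_+/\Gamma\ge1-4\delta$.

The stationary mass of state $k+1$ is $1/(2+2\delta)$. It is an average of the numbers $d^s(k+1)$, the largest of which is $d^{k+1}(k+1)$. Also, only $\sigma=\mathbf 1$ contributes to $d^0(k+1)$ in (4). Therefore
$$q_0(\mathbf 1)\ge d^0(k+1)=\mathbb E[\gamma^{\tau_+}]\;d^{k+1}(k+1)\ge\frac{1-4\delta}{2+2\delta}\ge\frac12-3\delta .$$
By (10), $F(0)\ge1-O(\delta)$.

**Step 4: curvature at all good policies.** Define
$$U=\big\{x\in\mathbb R^k:\ \min\{q_0(\mathbf 0),q_0(\mathbf 1)\}\ge\tfrac12-\delta^{1/4}\big\}.$$
This set is closed. It is convex because each $\log q_0(\sigma)$ is concave in $x$. The function $\langle\mathbf 1,x\rangle=\log(q_0(\mathbf 1)/q_0(\mathbf 0))$ is bounded on $U$ once $\delta<1/16$. Outside $U$ we have $4q_0(\mathbf 0)q_0(\mathbf 1)\le1-4\sqrt\delta$. By (10) and Step 3, for small $\delta$,
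$$F(x)\le F(0)-\sqrt\delta\qquad\text{for }x\notin U.\tag{11}$$

The law $q_1\otimes q_2$ is an exponential family with statistic $Z=\sigma+\sigma'$. As in (5),
$$\nabla^2F=\mathbb E\big[(\Phi-\mathbb E\Phi)(Z-\mathbb EZ)(Z-\mathbb EZ)^\top\big].\tag{12}$$
For $x\in U$, this law is within $O(\delta^{1/4})$ in total variation of the uniform law on $\{\mathbf 0,\mathbf 1\}^2$. Replace it by that uniform law, and replace $\Phi$ by $4\cdot\mathbb 1\{\sigma=\mathbf 1,\sigma'=\mathbf 0\}$. Since $0\le\Phi\le4$ and $\|Z\|\le2\sqrt k$, and by (9), this changes (12) by $O(\delta^{1/4}k)$ in spectral norm.

After the replacement, $\mathbb E\Phi=1$ and $\mathbb EZ=\mathbf 1$. The vector $Z-\mathbb EZ$ vanishes unless $\sigma=\sigma'$. That event has probability $1/2$, and on it $Z-\mathbb EZ=\pm\mathbf 1$ and $\Phi=0$. So (12) becomes $-\frac12\mathbf 1\mathbf 1^\top$.

We now fix $\delta<1/16$ small enough that (11) holds and
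$$\big\|\nabla^2F(x)+\tfrac12\mathbf 1\mathbf 1^\top\big\|\le k/16\qquad\text{for }x\in U.\tag{13}$$

**Step 5: almost no orbit stays in $U$.** In log-odds, exact FedPG is the map $\Psi(x)=x+2\eta\Lambda\nabla F(x)$. Put $t=\eta\Lambda k$ and $\mathbf e=\mathbf 1/\sqrt k$. By (8) and $k\ge\delta n/2$, we can choose a universal $C_1$ such that $\eta\ge C_1/(\omega\Gamma n)$ implies $t\ge4$.

Let $x,x'\in U$. Integrating (13) along the segment between them gives
$$\Psi(x)-\Psi(x')=(I-t\,\mathbf e\mathbf e^\top+E)(x-x'),\qquad\|E\|\le t/8 .$$
Suppose that $x-x'=\lambda\mathbf e+v$, with $v\perp\mathbf e$ and $\|v\|\le|\lambda|$. Decompose $\Psi(x)-\Psi(x')=\lambda'\mathbf e+v'$ in the same way. Since $\|x-x'\|\le2|\lambda|$ and $t\ge4$,
$$|\lambda'|\ge\Big(\frac{3t}4-1\Big)|\lambda|\ge2|\lambda|,\qquad\|v'\|\le\Big(1+\frac t4\Big)|\lambda|\le|\lambda'| .$$

Take two distinct points on a line parallel to $\mathbf e$. As long as both orbits stay in $U$, their separation along $\mathbf e$ at least doubles in each round. This cannot continue forever, because $\langle\mathbf e,x\rangle$ is bounded on $U$. The closed set $\mathcal N=\bigcap_{r\ge0}\Psi^{-r}(U)$ therefore meets each such line at most once. By Fubini's theorem it has measure zero.

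**Step 6: conclusion.** The map $\Psi$ is real analytic. Along $x=\lambda\mathbf 1$ with $\lambda\to\infty$, both $q_1$ and $q_2$ concentrate on $\mathbf 1$. Then (12) tends to zero and $\det D\Psi\to1$. The analytic function $\det D\Psi$ is thus not identically zero, so it vanishes only on a null set.

Off that set, $\Psi$ is a local diffeomorphism. Hence preimages of null sets under $\Psi$ are null, and $\bigcup_{r\ge0}\Psi^{-r}(\mathcal N)$ is null. So is its preimage under the linear surjection $\theta\mapsto x$.

From every other initialization, the iterates lie outside $U$ infinitely often. In those rounds, (8) and (11) give
$$J(\theta^r)\le J(0)-\sqrt\delta\,\Lambda\le J(0)-c_1\omega\Gamma$$
for a universal constant $c_1\le\delta^2/64$. This choice also ensures $\rho_{\min}\ge c_1/|\mathcal S|$. $\square$
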